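# A short proof of consistency for the exponential-family embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Cells and genes are often embedded by estimating a low-rank matrix of natural parameters and splitting it into two factors. The main theorem of Lin, Lei and Roeder on the exponential-family SVD (eSVD) states that an accurate estimate of this matrix yields an accurate estimate of the random latent vectors, up to the sign of each coordinate. In this article, we give a short, self-contained proof. It makes a single comparison, between the estimate and a matrix whose singular values are exactly the population eigenvalues. The only tools are the SVD, summation by parts, a variance calculation and Markov's inequality. The proof also improves the dependence on the latent dimension in both terms of the rate, and needs fourth moments in place of sub-Gaussian tails.

Keywords: *latent space models, matrix perturbation, polar decomposition, random dot product model*

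## 1 Introduction

Clustering and trajectory analyses of single-cell RNA-sequencing data usually start from an embedding of the cells, so it matters whether that embedding estimates a well-defined target. Lin, Lei and Roeder (2021) answer this question for their method, the eSVD. In their model, $n$ cells and $p$ genes have random $k$-dimensional latent vectors, which form the rows of matrices $X$ and $Y$, and the data have natural parameters $\Theta=XY^\top$. Their main theorem (Proposition 5.2 there) states that if $\|\Theta-\hat\Theta\|_F\le\epsilon$, then the embedding $\hat X$ computed from $\hat\Theta$ satisfies, up to column signs,

$$
\frac1n\|X-\hat X\|_F^2=O_P\left(\max\left\{\frac{k^{4\beta-\alpha+4}}{\min\{n,p\}},\ \frac{k^{2\beta-\alpha+2}\max(\epsilon^2,\epsilon)}{np}\right\}\right). \tag{1.1}
$$

The exponents $1<\alpha\le\beta$ describe the decay of the population eigenvalues and of their gaps.

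Their proof, the only one we know, goes from $X$ to $\hat X$ through two intermediate embeddings. Each of the three comparisons uses Weyl's inequality and the Davis–Kahan theorem. The first also needs a concentration theorem for sub-Gaussian covariance matrices, and the other two need lower bounds on the spectral gaps of random matrices.

In this article, we replace that chain by one comparison in which the gaps are known in advance. We prove the one perturbation inequality we need, and quote no perturbation or concentration theorem. The resulting rate is

$$
O_P\left(\max\left\{\frac{k^{2\beta+2}}{\min\{n,p\}},\ \frac{k^{2\beta-\alpha}\epsilon^2}{np}\right\}\right), \tag{1.2}
$$

which implies (1.1). An example in Section 2 identifies the relevant condition number, and Section 3 reviews the model and earlier work. We describe the comparison in Section 4, state the theorem in Section 5, and conclude in Section 6. The complete proof of the theorem is in Appendices A.2 and A.3.

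## 2 Preliminary analysis

We first ask how far the factor $U\Lambda^{1/2}$ can move when a matrix with SVD $M=U\Lambda V^\top$ is perturbed. For $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with $\lambda_1>\dots>\lambda_k>\lambda_{k+1}=0$, define

$$
g_j=\lambda_j-\lambda_{j+1},\qquad \kappa=\max_{1\le j\le k}\frac{\lambda_j}{g_j^2}. \tag{2.1}
$$

For $j<k$, rotate columns $j$ and $j+1$ of both $U$ and $V$ through an angle $t\in(0,\pi/2)$. In squared Frobenius norm, $M$ moves by $2g_j^2\sin^2t$. Its factor moves by $2(\lambda_j+\lambda_{j+1})(1-\cos t)\ge\lambda_j\sin^2t$, and changing signs does not reduce this. For $j=k$, replacing $\lambda_k$ by $0$ moves $M$ by $g_k^2$ and its factor by $\lambda_k$.

Thus, passing from a matrix to its factor can multiply the squared error by at least $\kappa/2$. Lemma 4.1 below shows that the multiplier never exceeds $16\kappa$, whatever the size of the perturbation.

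## 3 Statistical model and background

### 3.1 Statistical model and estimator

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^k$, and let $Y_1,\dots,Y_p$ be a second i.i.d. sample, where $k\le\min\{n,p\}$. These are the rows of $X$ and $Y$. Given the latent vectors, the expression of gene $j$ in cell $i$ follows an exponential-family distribution with natural parameter $\Theta_{ij}=X_i^\top Y_j$.

The eSVD fits a matrix $\hat\Theta$ of rank at most $k$ by alternating minimization. Write its SVD as $\hat\Theta=\hat U\hat D\hat V^\top$, where $\hat U$ and $\hat V$ have $k$ orthonormal columns and the diagonal of $\hat D$ is nonnegative and nonincreasing. The embeddings are

$$
\hat X=(n/p)^{1/4}\,\hat U\hat D^{1/2},\qquad \hat Y=(p/n)^{1/4}\,\hat V\hat D^{1/2}. \tag{3.1}
$$

A bound holds *up to sign* if it holds after some columns of $\hat X$ are multiplied by $-1$. As in the original theorem, the exponential family and the fitting algorithm enter only through $\|\Theta-\hat\Theta\|_F$.

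### 3.2 Relation to other work on latent positions

The proof of Lin, Lei and Roeder adapts an argument of Lei (2018) for random graphs. Our treatment of the latent vectors is closer to that of Agterberg, Tang and Priebe (2020, proof of Theorem 2). They use the polar factor $X(X^\top X)^{-1/2}$ and compare the square roots of the sample and population second moment matrices. With the Davis–Kahan theorem, this gives them an almost sure limit in fixed dimension. We use the same polar factor to build a reference matrix with a nonrandom spectrum. Our estimate (A.4) is a columnwise form of the standard perturbation bound for matrix square roots; see Schmitt (1992).

### 3.3 Matrix perturbation

Bounds on low-rank factors up to an arbitrary rotation are well known; see Tu et al. (2016, Lemma 5.4) and, for rectangular matrices, Huang and Gu (2026, Lemma 25). They do not give (1.1), which allows only sign changes.

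Our proof of Lemma 4.1 draws on three known ideas. Expanding a matrix in nested sums of its singular directions is a classical route to the trace inequality of von Neumann (1937); see Grigorieff (1991). The singular value bound it gives in (A.2) is due to Mirsky (1960). Replacing the estimated spectrum by the population spectrum, so that only population gaps appear, is the device of Yu, Wang and Samworth (2015). Bounding subspace errors through trace inner products underlies the variational $\sin\Theta$ theorem of Vu and Lei (2013). We combine these with the observation that the errors in the nested sums have pairwise nonnegative inner products, which handles all $k$ singular vectors at once.

## 4 Method: a reference matrix with the population spectrum

Suppose that $\mathbb E[X_1X_1^\top]=\mathbb E[Y_1Y_1^\top]=\Lambda$ is diagonal, as Assumption 5.2 will require. Take polar decompositions

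$$
X/\sqrt n=US_X,\qquad Y/\sqrt p=VS_Y, \tag{4.1}
$$

where $U$ and $V$ have orthonormal columns, $S_X=(X^\top X/n)^{1/2}$ and $S_Y=(Y^\top Y/p)^{1/2}$. No rank condition is needed: from a thin SVD $X/\sqrt n=Q_1\Sigma Q_2^\top$, take $U=Q_1Q_2^\top$ and $S_X=Q_2\Sigma Q_2^\top$. Our reference matrix is

$$
M=U\Lambda V^\top. \tag{4.2}
$$

Both $S_X$ and $S_Y$ will be close to $\Lambda^{1/2}$, so $M$ is close to $\Theta/\sqrt{np}$ and $U\Lambda^{1/2}$ is close to $X/\sqrt n$. Moreover, (4.2) is already an SVD, and its gaps equal the population gaps in every realization. We can therefore compare $M$ directly with $\hat\Theta/\sqrt{np}$, using the following deterministic lemma.

**Lemma 4.1** (Stability of the factor). *Let $M=U\Lambda V^\top$ and $\hat M=\hat U\hat\Lambda\hat V^\top$ be $n\times p$ matrices, where $U,V,\hat U,\hat V$ have orthonormal columns $u_j,v_j,\hat u_j,\hat v_j$ for $1\le j\le k$. Let $\Lambda$ and $\hat\Lambda$ be diagonal with entries $\lambda_1>\dots>\lambda_k>0$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_k\ge0$. Choose the sign of each pair $(\hat u_j,\hat v_j)$ so that $u_j^\top\hat u_j\ge0$. Then, with $\kappa$ as in (2.1),*

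$$
\|U\Lambda^{1/2}-\hat U\hat\Lambda^{1/2}\|_F\le4\sqrt\kappa\,\|M-\hat M\|_F .
$$

## 5 Statistical theory

In this section, we state the consistency theorem. The dimension $k$ and the latent distributions may vary with $n$ and $p$, while the constants $K,c_1,c_2,\alpha,\beta$ are fixed.

**Assumption 5.1** (Fourth moments). *For every $j\le k$, we have $\mathbb E[X_{1j}^4]\le K$ and $\mathbb E[Y_{1j}^4]\le K$.*

**Assumption 5.2** (Common spectrum). *We have $\mathbb E[X_1X_1^\top]=\mathbb E[Y_1Y_1^\top]=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. With $\lambda_{k+1}=0$, and for constants $0<c_1\le c_2$ and $1<\alpha\le\beta$,*

$$
c_1j^{-\alpha}\le\lambda_j\le c_2j^{-\alpha}\quad\text{and}\quad\lambda_j-\lambda_{j+1}\ge c_1j^{-\beta}\qquad(1\le j\le k).
$$

Lin, Lei and Roeder assume that $(\mathbb E|X_1^\top v|^c)^{1/c}\le D\sqrt c$ for all unit vectors $v$ and integers $c\ge1$, and likewise for $Y_1$. Taking $c=4$ gives Assumption 5.1 with $K=16D^4$. Assumption 5.2 is the same as theirs. They note that its first part only fixes a parameterization, by the following fact, which we include for completeness but do not use later.

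**Proposition 5.1** (Identifiability). *For positive definite $k\times k$ matrices $C_X$ and $C_Y$, there is an invertible $R$ such that $RC_XR^\top$ and $R^{-\top}C_YR^{-1}$ are equal and diagonal.*

Hence, whenever the second moment matrices are nonsingular, the substitution $(X_i,Y_j)\mapsto(RX_i,R^{-\top}Y_j)$ makes them equal and diagonal without changing $\Theta$. We now state the main result.

**Proposition 5.2** (Consistency). *Suppose that Assumptions 5.1 and 5.2 hold and $k\le\min\{n,p\}$. For any estimator $\hat\Theta$ of rank at most $k$, the embedding (3.1) satisfies, up to sign,*

$$
\frac1n\|X-\hat X\|_F^2\le\frac{32c_2}{c_1^2}\cdot\frac{k^{2\beta-\alpha}\,\|\Theta-\hat\Theta\|_F^2}{np}+O_P\left(\frac{k^{2\beta+2}}{\min\{n,p\}}\right), \tag{5.1}
$$

*where the last term depends only on $X$ and $Y$. In particular, if $\|\Theta-\hat\Theta\|_F\le\epsilon$, or only $\|\Theta-\hat\Theta\|_F=O_P(\epsilon)$, then the rates (1.2) and (1.1) hold.*

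**Discussion of the rate.** Compared with (1.1), the first term of (1.2) is smaller by a factor of $k^{2\beta-\alpha+2}$, and the second by a factor of at least $k^2$. The original condition $k=o(\min\{n,p\})$ is not needed. Exchanging the roles of cells and genes gives the same bound for $\|Y-\hat Y\|_F^2/p$, up to sign. An estimator of rank larger than $k$ can first be replaced by a nearest matrix of rank at most $k$. Since $\Theta$ is a candidate, this at most doubles the error.

**Application to the curved Gaussian model.** For fixed $k$ and $n\asymp p$, Corollary E.4 of Lin, Lei and Roeder gives $\|\Theta-\hat\Theta\|_F=O_P(n^{3/4}\log^{1/4}n)$ for a resampled version of the eSVD, under further assumptions. Whenever that bound holds, (5.1) recovers their rate $O_P(n^{-1/2}\log^{1/2}n)$ for the embedding.

## 6 Discussion

In this article, we proved the consistency theorem for the eSVD embedding without studying the spectrum of $\Theta$ or of either sample second moment matrix. Because Lemma 4.1 holds for perturbations of any size, the proof has no case distinctions and no restriction to a high-probability event.

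We have not revisited the separate problem of bounding $\|\Theta-\hat\Theta\|_F$ for alternating minimization, since such a bound is a hypothesis of the theorem. Section 2 shows that the constant in Lemma 4.1 is optimal up to an absolute factor for every spectrum. We do not claim that the exponent $2\beta+2$ in (5.1) is optimal.

## References

- Agterberg, J., Tang, M., and Priebe, C. E. (2020). On two distinct sources of nonidentifiability in latent position random graph models. *arXiv:2003.14250*.
- Grigorieff, R. D. (1991). A note on von Neumann's trace inequality. *Mathematische Nachrichten*, 151:327–328.
- Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. *arXiv:2609.11740*.
- Lei, J. (2018). Network representation using graph root distributions. *arXiv:1802.09684*.
- Lin, K. Z., Lei, J., and Roeder, K. (2021). Exponential-family embedding with application to cell developmental trajectories for single-cell RNA-seq data. *Journal of the American Statistical Association*, 116:457–470. Statements and numbering refer to the bioRxiv version of September 25, 2020, doi:10.1101/2020.09.25.313882.
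- Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59.
- Moore, B. C. (1981). Principal component analysis in linear systems: Controllability, observability, and model reduction. *IEEE Transactions on Automatic Control*, 26(1):17–32.
- Schmitt, B. A. (1992). Perturbation bounds for matrix square roots and Pythagorean sums. *Linear Algebra and its Applications*, 174:215–227.
- Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *arXiv:1507.03566*.
- von Neumann, J. (1937). Some matrix-inequalities and metrization of matrix-space. *Tomsk University Review*, 1:286–300.
- Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics*, 41(6):2905–2947.
- Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323.

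## A Proofs

Throughout, $\langle B,C\rangle=\operatorname{tr}(B^\top C)$, and $e_j$ is the $j$th standard basis vector of $\mathbb R^k$.

### A.1 Proof for Proposition 5.1

We use the balancing transformation of linear systems theory (Moore, 1981). Write $C_X^{1/2}C_YC_X^{1/2}=W\Gamma^2W^\top$, with $W$ orthogonal and $\Gamma$ positive diagonal, and set $R=\Gamma^{1/2}W^\top C_X^{-1/2}$. Then $RC_XR^\top=\Gamma$ and $R^{-\top}C_YR^{-1}=\Gamma^{-1/2}\Gamma^2\Gamma^{-1/2}=\Gamma$. $\square$

### A.2 Proof for Lemma 4.1

Let $\eta=\|M-\hat M\|_F$ and $\tilde M=\hat U\Lambda\hat V^\top$.

**Step 1:** (Nested sums). Define

$$
P_j=\sum_{\ell\le j}u_\ell v_\ell^\top,\qquad \hat P_j=\sum_{\ell\le j}\hat u_\ell\hat v_\ell^\top,\qquad \Delta_j=P_j-\hat P_j,
$$

so that $\Delta_0=0$. Put $\hat g_j=\hat\lambda_j-\hat\lambda_{j+1}\ge0$, with $\hat\lambda_{k+1}=0$. Summation by parts gives

$$
\hat M=\sum_{j=1}^k\hat g_j\hat P_j,\qquad M-\tilde M=\sum_{j=1}^kg_j\Delta_j .
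$$

Since $\hat P_j$ has spectral norm at most one, $\langle P_i,\hat P_j\rangle=\sum_{\ell\le i}u_\ell^\top\hat P_jv_\ell\le i$. By symmetry, this inner product is also at most $j$. On the other hand, $\langle P_i,P_j\rangle=\langle\hat P_i,\hat P_j\rangle=\min\{i,j\}$. Hence, for all $i$ and $j$,

$$
\langle\hat P_i,\Delta_j\rangle\le0\le\langle P_i,\Delta_j\rangle,\qquad\text{and so}\qquad\langle\Delta_i,\Delta_j\rangle\ge0. \tag{A.1}
$$

**Step 2:** (Singular values). Since $\|M\|_F=\|\tilde M\|_F$, (A.1) gives

$$
\eta^2-\|\tilde M-\hat M\|_F^2=-2\langle\hat M,M-\tilde M\rangle=-2\sum_{i,j}\hat g_i\,g_j\langle\hat P_i,\Delta_j\rangle\ge0 .
$$

Therefore

$$
\|\Lambda-\hat\Lambda\|_F=\|\tilde M-\hat M\|_F\le\eta\qquad\text{and}\qquad\|M-\tilde M\|_F\le2\eta. \tag{A.2}
$$

Now $|\lambda_j^{1/2}-\hat\lambda_j^{1/2}|\le|\lambda_j-\hat\lambda_j|/\sqrt{\lambda_k}$ and $1/\lambda_k=\lambda_k/g_k^2\le\kappa$, so $\|\Lambda^{1/2}-\hat\Lambda^{1/2}\|_F\le\sqrt\kappa\,\eta$.

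**Step 3:** (Singular vectors). Note that $u_jv_j^\top-\hat u_j\hat v_j^\top=\Delta_j-\Delta_{j-1}$. Using $u_j^\top\hat u_j\ge0$ and $v_j^\top\hat v_j\le1$, and then (A.1),

$$
\|u_j-\hat u_j\|_2^2\le2-2(u_j^\top\hat u_j)(v_j^\top\hat v_j)=\|\Delta_j-\Delta_{j-1}\|_F^2\le\|\Delta_j\|_F^2+\|\Delta_{j-1}\|_F^2 .
$$

Multiply by $\lambda_j$ and sum over $j$. Using in turn that $\lambda_j$ decreases, the definition of $\kappa$, (A.1) and (A.2),

$$
\|(U-\hat U)\Lambda^{1/2}\|_F^2\le2\sum_j\lambda_j\|\Delta_j\|_F^2\le2\kappa\sum_jg_j^2\|\Delta_j\|_F^2\le2\kappa\Big\|\sum_jg_j\Delta_j\Big\|_F^2\le8\kappa\eta^2. \tag{A.3}
$$

Finally, $U\Lambda^{1/2}-\hat U\hat\Lambda^{1/2}=(U-\hat U)\Lambda^{1/2}+\hat U(\Lambda^{1/2}-\hat\Lambda^{1/2})$ has Frobenius norm at most $(\sqrt8+1)\sqrt\kappa\,\eta\le4\sqrt\kappa\,\eta$. $\square$

### A.3 Proof for Proposition 5.2

Let $U$, $V$ and $M$ be as in (4.1) and (4.2), and put

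$$
r_X=\|X/\sqrt n-U\Lambda^{1/2}\|_F=\|S_X-\Lambda^{1/2}\|_F,\qquad r_Y=\|Y/\sqrt p-V\Lambda^{1/2}\|_F .
$$

**Step 1:** (Sampling error). Since $\Lambda^{1/2}e_j=\sqrt{\lambda_j}\,e_j$, we have

$$
(S_X+\sqrt{\lambda_j}\,I_k)(S_X-\Lambda^{1/2})e_j=(S_X^2-\Lambda)e_j .
$$

The first factor is symmetric, and its eigenvalues are at least $\sqrt{\lambda_j}$. Hence

$$
\|(S_X-\Lambda^{1/2})e_j\|_2^2\le\lambda_j^{-1}\|(S_X^2-\Lambda)e_j\|_2^2. \tag{A.4}
$$

Entry $(\ell,j)$ of $S_X^2-\Lambda=X^\top X/n-\Lambda$ is an average of $n$ centered i.i.d. variables. Its second moment is at most $\mathbb E[X_{1\ell}^2X_{1j}^2]/n\le K/n$, by the Cauchy–Schwarz inequality. Summing (A.4) over $j$, and arguing in the same way for $Y$,

$$
\mathbb E[r_X^2]\le\frac{Kk^2}{n\lambda_k},\qquad\mathbb E[r_Y^2]\le\frac{Kk^2}{p\lambda_k}. \tag{A.5}
$$

**Step 2:** (Comparison with the reference matrix). We have

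$$
\frac{\Theta}{\sqrt{np}}-M=\Big(\frac X{\sqrt n}-U\Lambda^{1/2}\Big)\frac{Y^\top}{\sqrt p}+U\Lambda^{1/2}\Big(\frac Y{\sqrt p}-V\Lambda^{1/2}\Big)^\top,
$$

which has Frobenius norm at most $r_X\|Y\|_F/\sqrt p+\sqrt{\lambda_1}\,r_Y$. Apply Lemma 4.1 with $\hat M=\hat\Theta/\sqrt{np}$ and $\hat\Lambda=\hat D/\sqrt{np}$. By (3.1), $\hat U\hat\Lambda^{1/2}=\hat X/\sqrt n$. The triangle inequality then gives, up to sign and in every realization,

$$
\frac{\|X-\hat X\|_F}{\sqrt n}\le r_X+4\sqrt\kappa\left(\frac{\|Y\|_F}{\sqrt p}\,r_X+\sqrt{\lambda_1}\,r_Y\right)+4\sqrt\kappa\,\frac{\|\Theta-\hat\Theta\|_F}{\sqrt{np}}. \tag{A.6}
$$

**Step 3:** (Rates). Assumption 5.2 gives

$$
\kappa\le\frac{c_2}{c_1^2}k^{2\beta-\alpha},\qquad\lambda_1\le c_2,\qquad\lambda_k\ge c_1k^{-\alpha},\qquad\frac{\mathbb E\|Y\|_F^2}{p}=\sum_j\lambda_j\le c_2\sum_{j=1}^\infty j^{-\alpha}<\infty .
$$

By Markov's inequality and (A.5), $\|Y\|_F/\sqrt p=O_P(1)$ and $r_X^2+r_Y^2=O_P(k^{\alpha+2}/\min\{n,p\})$. The sum of the first two terms on the right of (A.6) therefore has square $O_P(k^{2\beta+2}/\min\{n,p\})$. Squaring (A.6) and using $(a+b)^2\le2a^2+2b^2$ proves (5.1), and hence (1.2). Since $2\beta+2\le4\beta-\alpha+4$ and $\epsilon^2\le k^2\max(\epsilon^2,\epsilon)$, the rate (1.1) follows. $\square$
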